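# A Sharp Antenna Threshold for Consistent Low-Rank Completion of One-Bit Hankel Data from Sparse MIMO Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for dithered one-bit Hankel matrix completion state that every bounded low-rank matrix reproducing the observed bits is close to the truth, provided that entries are sampled uniformly at random. A sparse array samples whole anti-diagonals instead. This paper determines how much of the guarantee survives. We consider an $n\times n$ Hankel matrix, $M_t$ transmitters, $M_r$ receivers and independent uniform dithers. The scene is noiseless and has a fixed, known number $P$ of targets, with amplitudes comparable to the dither range and spatial frequencies at least $10/n$ apart. For every antenna placement and large $n$, with probability at least $0.9$, some consistent rank-$P$ matrix, not necessarily Hankel, has mean absolute error at least of order $\min\{1,\,n^{1/(M_t+M_r-2)}/(M_tM_r)\}$. When $M_t$ and $M_r$ lie between a large constant and $n^{1/20}$, a random design attains this bound for each scene, with high probability, up to a factor $\log^4(M_tM_r)$. The number of physical antennas needed to make all consistent estimates accurate is therefore $(\frac12+o(1))\log n/\log\log n$. For one target, this is half the number needed with a single transmitter.

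## I. Introduction

Automotive radars obtain fine angular resolution from little hardware by using multiple-input multiple-output (MIMO) operation, in which $M_t+M_r$ antennas produce up to $M_tM_r$ virtual elements [1]. When these elements are spread over a long aperture, the holes between them can be filled by completing a low-rank Hankel matrix [2], [3].

Replacing high-resolution converters by dithered comparators lowers the cost further. The natural estimates are then the *consistent* ones, which reproduce every observed bit. For Gaussian measurements of sparse signals, the error of consistent estimates decays almost inversely with the number of measurements [4]. Lower bounds for approximately sparse signals and random measurements were recently obtained in [5].

Eamaz, Yeganegi, Hu, Sun and Soltanalian [6] brought this approach to sparse MIMO arrays. Their Theorem 1 bounds the root-mean-square error of every bounded, consistent $n\times n$ matrix of rank $r$ by a multiple of $(rn/m')^{1/5}$, where $m'$ is the number of observed entries. Their subsequent work [7] bounds the mean absolute error by $(rn/m')^{1/2}$, up to a logarithm. Neither result requires the estimate to be Hankel, and both assume uniformly sampled entries. An array observes up to $M_tM_r$ entire anti-diagonals. If the guarantees carried over, any growing number of antennas would suffice, regardless of the aperture.

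General guarantees for fixed sampling patterns [8], [9] require the graph of observed entries to be a good expander. The graph of an array is essentially an abelian Cayley graph. Such graphs need logarithmically many generators to expand [10], and a pigeonhole argument bounds their spectral gap when they have fewer [11]. To our knowledge, the accuracy of consistent one-bit completion has not been determined on either side of this limit.

In this paper, we find the best possible guarantee of the form in [6], [7] for MIMO arrays, up to a factor $\log^4(M_tM_r)$ in mean absolute error. The setting is a fixed, noiseless scene with a known number of separated targets of comparable strength. The lower bound holds for every placement. The upper bound uses a random design with between a large constant and $n^{1/20}$ antennas on each side. Together they give a threshold of $\frac12\log n/\log\log n$ physical antennas. At this threshold every array leaves a submatrix with a constant fraction of all entries unobserved, so recovery occurs where expander guarantees do not apply.

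The lower bound combines the pigeonhole argument of [11] with path counting from first-passage percolation [12]. The upper bound uses a covering argument as in [4], the matrix Chernoff approach to random Cayley graphs [13], and the alignment of fully observed blocks as in [14]. Its main ingredient is an $\ell_1$ Poincaré inequality that remains nearly optimal with too few generators for expansion.

*Notation:* Bold letters denote vectors and matrices. We write $\|\mathbf X\|_1=\sum_{i,j}|X_{i,j}|$, and $\|\mathbf X\|_{\mathrm F}$ and $\|\mathbf X\|$ for the Frobenius and spectral norms. The distance from $x$ to the nearest integer is $\|x\|_{\mathbb T}$, and $(x)^+=\max\{x,0\}$. Intervals of indices contain only integers. Logarithms are natural. We write $a\lesssim b$ when $a\le Cb$ for a constant $C$.

## II. Limits of One-Bit Completion With Sparse MIMO Arrays

In this section, we describe the array and its one-bit measurements, and then state the bounds.

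### A. Sparse Array Model

Consider a half-wavelength uniform linear array with positions $0,\dots,2n-2$. A single snapshot of $P$ targets at azimuths $\theta_a$ is

$$x_k=\sum_{a=1}^Pc_a e^{\mathrm j2\pi\omega_ak},\qquad \omega_a=\tfrac12\sin\theta_a .$$

The Hankel matrix $\mathbf X=[x_{i+j}]_{0\le i,j<n}$ has rank at most $P$. Integer transmit and receive positions $\mathcal T$ and $\mathcal R$, of sizes $M_t$ and $M_r$, give access to the entries

$$\Omega=\{(i,j):i+j\in\mathcal T+\mathcal R\}.$$

We assume $M_t+M_r\ge3$ and put

$$K=M_tM_r,\qquad D=M_t+M_r-2,\qquad B=n^{1/D}.$$

Every row and column has at most $K$ observed entries, so $m'=|\Omega|\le Kn$. Let $\alpha$ denote the dither amplitude.

**Definition 1.** For $\gamma>0$, a scene with $P$ targets is *$(P,\gamma)$-regular* if $\sum_a|c_a|\le\alpha/2$, $\min_a|c_a|\ge\gamma\alpha$, and $\|\omega_a-\omega_b\|_{\mathbb T}\ge10/n$ for $a\ne b$.

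For frequencies separated by $\delta$, any coefficients $b_a$ and any $W$ consecutive integers $k$, it is known [15] that

$$\sum_k\Big|\sum_ab_ae^{\mathrm j2\pi\omega_ak}\Big|^2\ge(W-1-1/\delta)\sum_a|b_a|^2. \tag{1}$$

Applying (1) to each row and using $|x_k|\le\alpha/2$, a regular scene with $n\ge3$ satisfies

$$\|\mathbf X\|_1\ge\gamma^2\alpha n^2. \tag{2}$$

### B. Consistent One-Bit Completion

As in [6], the real and imaginary parts of each observed entry are compared with those of a dither $\tau_{i,j}$. All these dither parts are uniform on $[-\alpha,\alpha]$, and independent of each other and of the array. Let $\mathcal K_r$ be the set of complex $n\times n$ matrices of rank at most $r$ whose entries have real and imaginary parts in $[-\alpha,\alpha]$.

**Definition 2.** A matrix $\bar{\mathbf X}$ is *consistent* if it gives the same result as $\mathbf X$ in every comparison. The worst errors over consistent $\bar{\mathbf X}\in\mathcal K_r$ are

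$$\mathcal E_r(\mathbf X)=\sup\frac{\|\bar{\mathbf X}-\mathbf X\|_1}{\alpha n^2},\qquad \mathcal E_r^{\mathrm F}(\mathbf X)=\sup\frac{\|\bar{\mathbf X}-\mathbf X\|_{\mathrm F}}{\alpha n}.$$

These are the quantities bounded in [7] and [6], respectively. Since the entries are bounded,

$$\mathcal E_r\le\mathcal E_r^{\mathrm F}\le\sqrt{3\,\mathcal E_r}. \tag{3}$$

### C. Theoretical Limits on Recovery Performance

The first theorem applies to every array, including one tailored to the scene.

**Theorem 1.** *Let $\mathbf X$ have rank at most $r$ and entries of modulus at most $\alpha/2$, and suppose that $\mu=\|\mathbf X\|_1/(\alpha n^2)\ge2/n$. For every $\mathcal T$ and $\mathcal R$, with probability at least $1-1/(10B)$,*

$$\mathcal E_r(\mathbf X)\ \ge\ c\,\mu^4\min\left\{1,\ \frac{n^{1/(M_t+M_r-2)}}{M_tM_r}\right\},$$

*where $c>0$ is an absolute constant.*

The proof is in Appendix A. Informally, a row can be rescaled by about $1/K$ relative to its neighboring columns without changing a bit. In the graph of any array, these rescalings can accumulate over about $B$ steps. The next theorem shows that a good design suffers essentially no other loss.

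**Theorem 2.** *There is an absolute constant $M_0$ with the following property. Let $M_0\le M_t\le M_r\le n^{1/20}$. There is a random array with $\mathcal T+\mathcal R\subset[0,2n-2]$, whose distribution depends only on $n,M_t,M_r$, such that for each $(P,\gamma)$-regular scene, with probability at least $1-CM_t^{-1/3}$,*

$$\mathcal E_P(\mathbf X)\ \le\ C\,\frac{n^{1/(M_t+M_r-2)}}{M_tM_r}\,\log^4(M_tM_r).$$

*Here $C$ depends only on $P$ and $\gamma$. For $P=1$, the same bound is attained with $M_t=1$ and $M_0\le M_r\le n^{1/20}$, with probability at least $1-C/M_r$.*

The proof is in Appendix B. When $D\ge\log n$, the bound is at most of order $n/m'$, up to logarithms. For smaller arrays, the two theorems locate a sharp transition.

**Corollary 1.** *Fix $P$, $\gamma$ and $\epsilon>0$. Take any sequence of $(P,\gamma)$-regular scenes with $n\to\infty$, and put $\Lambda=\log n/\log\log n$. The following hold for both $\mathcal E_P$ and $\mathcal E_P^{\mathrm F}$.*

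1. *For any arrays with $M_t+M_r\le\Lambda/2$, the error exceeds a positive constant with probability tending to one.*
2. *For the arrays of Theorem 2 with $M_t=M_r=\lceil(1+\epsilon)\Lambda/4\rceil$, the error tends to zero in probability.*
3. *With $M_t=1$, the first conclusion holds whenever $M_r\le\Lambda$. If also $P=1$, the second holds for $M_r=\lceil(1+\epsilon)\Lambda\rceil$.*

*Proof:* In case 1, $B\ge\log^2n\ge K$, so Theorem 1 and (2) apply. In case 2, $B=(\log n)^{2/(1+\epsilon)+o(1)}$ and $K=(\log n)^{2-o(1)}$, so Theorem 2 applies. Case 3 is the same calculation with the exponents halved. Finally, use (3). ∎

Knowledge of the number of targets cannot be dropped from Theorem 2.

**Proposition 1.** *Let $\mathbf X$ have rank at most $r$ and entries of modulus at most $\alpha/2$. If $D\le\frac15\log_2n$, then $\mathcal E_{r+1}(\mathbf X)\ge1/40$ for every array and all dither values.*

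Thus overestimating the rank by one raises the necessary antenna count to at least order $\log n$. The proof is at the end of Appendix A.

## III. Numerical Illustration

The ratio $B/K$ reaches one at $n=K^D$. The table evaluates this expression for several front ends. It ignores the constants in the theorems and is not a simulation.

| $M_t\times M_r$ | $K$ | $D$ | $K^D$ |
|---|---|---|---|
| $2\times2$ | 4 | 2 | 16 |
| $2\times4$ | 8 | 4 | 4096 |
| $3\times4$ | 12 | 5 | 248832 |
| $6\times8$ | 48 | 12 | $1.5\times10^{20}$ |

The experiment in [6] uses the last configuration with $n=76$, where $B\approx1.43$. It lies far from the obstruction, which concerns small front ends with long apertures.

## IV. Discussion

For regular scenes, the best guarantee covering all consistent rank-$P$ matrices is governed by $n^{1/(M_t+M_r-2)}/(M_tM_r)$. The virtual elements set the local precision, while the physical antennas limit how far local errors accumulate. For one target, MIMO operation therefore reduces the required number of antennas by a factor of two, rather than to its square root.

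Theorem 1 limits guarantees of this form, and it does not limit every estimator. In particular, the matrices it constructs need not be Hankel, so an estimator that enforces the Hankel structure can avoid them. Our theorems also do not cover the singular value thresholding iteration of [6], whose output need not be consistent.

The threshold is sharp in both norms, but above it the Frobenius error is determined only within the range allowed by (3). Its exact order, the logarithmic factor in Theorem 2, and the single-transmitter threshold for $P\ge2$ remain open.

## Appendix A: Proofs of Theorem 1 and Proposition 1

By scaling, take $\alpha=1$. Regard the rows and columns as the $2n$ vertices of a bipartite graph with edge set $\Omega$. Fix a prime $p\in[n,2n]$ and put $\rho=2/B$. We begin by placing the graph on a circle.

**Lemma 1.** *There is a map $\pi$ from the vertices to the multiples of $1/p$ in $\mathbb R/\mathbb Z$, injective on rows and injective on columns, such that $\|\pi(i)-\pi(j)\|_{\mathbb T}\le\rho$ for all $(i,j)\in\Omega$.*

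*Proof:* Fix $t_0\in\mathcal T$ and $r_0\in\mathcal R$. Let $b_1,\dots,b_D$ list the nonzero elements of $\mathcal T-t_0$ and of $\mathcal R-r_0$. By comparing volumes, two of the $p$ points $(ab_1/p,\dots,ab_D/p)$, $0\le a<p$, are within $p^{-1/D}\le1/B$ of each other modulo one in every coordinate.

Their difference gives a nonzero multiple $\vartheta$ of $1/p$ modulo one, with $\|\vartheta(k-t_0-r_0)\|_{\mathbb T}\le\rho$ for every $k\in\mathcal T+\mathcal R$. Set $\pi(i)=\vartheta i$ on rows and $\pi(j)=\vartheta(t_0+r_0-j)$ on columns. ∎

*A slowly varying function.* Write $\delta_{i,j}=\|\pi(i)-\pi(j)\|_{\mathbb T}$. Each row has at most $p\mu/4+1\le\mu n$ entries with $\delta_{i,j}<\mu/8$. These entries carry at most half of $\|\mathbf X\|_1$, so

$$\sum_{i,j}|X_{i,j}|\,\delta_{i,j}\ge\mu^2n^2/16 .$$

For $z$ uniform on the circle, let $\psi(v)=\|\pi(v)-z\|_{\mathbb T}$. Direct integration gives $\mathbb E|\psi(i)-\psi(j)|=\delta_{i,j}(1-\delta_{i,j})\ge\delta_{i,j}/2$. We can therefore fix $z$, independently of the dithers, so that

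$$\sum_{i,j}|X_{i,j}|\,|\psi(i)-\psi(j)|\ge\mu^2n^2/32. \tag{4}$$

The function $\psi$ takes values in $[0,\frac12]$ and changes by at most $\rho$ along an edge.

*A consistent matrix.* Give the edge $(i,j)$ the length

$$u_{i,j}=\min\{|\operatorname{Re}(\tau_{i,j}-X_{i,j})|,\ |\operatorname{Im}(\tau_{i,j}-X_{i,j})|\}.$$

These lengths are independent, almost surely positive, and have densities at most $2$. Let $\operatorname{dist}$ be the resulting shortest-path distance. With $\kappa=\mu^2/30000$ and $t=\kappa\min\{1,B/K\}$, define

$$\varphi(v)=\min_{v'}\{t\psi(v')+\operatorname{dist}(v',v)\},\qquad \bar X_{i,j}=X_{i,j}\,e^{\varphi(i)-\varphi(j)}.$$

Then $0\le\varphi\le t\psi\le\frac12$. Diagonal scaling preserves rank and $e^{1/2}/2<1$, so $\bar{\mathbf X}\in\mathcal K_r$. For $|y|\le\frac12$ we have

$$\tfrac34|y|\le|e^y-1|\le\tfrac43|y|. \tag{5}$$

On an edge, $|\varphi(i)-\varphi(j)|\le u_{i,j}$, and hence $|\bar X_{i,j}-X_{i,j}|\le\frac23u_{i,j}$. No comparison changes, so $\bar{\mathbf X}$ is consistent.

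*Its distance from $\mathbf X$.* Let $\xi(v)=t\psi(v)-\varphi(v)\ge0$. If $\xi(v)>0$, a minimizing path from $v$ is self-avoiding and has some number $l\ge1$ of edges. Since $\psi$ changes by at most $\rho l$ along this path, both its length and $\xi(v)$ are at most $t\rho l$.

There are at most $K^l$ self-avoiding paths of $l$ edges from $v$. Each has length at most $t\rho l$ with probability at most $(2t\rho l)^l/l!\le(2et\rho)^l$. Since $2eKt\rho\le11\kappa\le\frac14$,

$$\mathbb E\,\xi(v)\le t\rho\sum_{l\ge1}l\,(11\kappa)^l\le22\kappa t\rho=44\kappa t/B .$$

By Markov's inequality,

$$\sum_{i,j}|X_{i,j}|\,(\xi(i)+\xi(j))\le t\mu^2n^2/64$$

except with probability $2816\kappa/(\mu^2B)\le1/(10B)$. On this event, (4) and (5) give

$$\|\bar{\mathbf X}-\mathbf X\|_1\ge\tfrac34\sum_{i,j}|X_{i,j}|\big(t|\psi(i)-\psi(j)|-\xi(i)-\xi(j)\big)\ge\tfrac{3}{256}\,t\mu^2n^2 .$$

This proves Theorem 1. ∎

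*Proof of Proposition 1:* Here $B\ge32$, so $\rho\le\frac1{16}$ and $n\ge32$. Some arc of length $\frac18$ contains at least $n/8$ rows. All their neighbors lie in an arc of length $\frac14$, which contains at most $p/4+1\le n/2+1$ columns. Thus a submatrix with at least $n/8$ rows and $n/2-1$ columns is unobserved. Adding $\frac12$ to its entries gives a consistent member of $\mathcal K_{r+1}$ with error at least $\frac1{16}(\frac12-\frac1n)\ge\frac1{40}$. ∎

## Appendix B: Proof of Theorem 2

Take $\alpha=1$ and write $\ell=\log K$. The bound is trivial if $B>K$, so assume $B\le K$. Note that $K\le n^{1/10}$, and that $K$ and $n$ are large when $M_0$ is large. Implied constants depend only on $P$ and $\gamma$.

The first lemma controls the error on the observed entries.

**Lemma 2.** *Every $\bar{\mathbf X}\in\mathcal K_P$ equals $\bar{\mathbf U}\bar{\mathbf V}^\top$ for $n\times P$ matrices with entries of modulus at most $2$. For any fixed array, with probability at least $1-e^{-n}$, every consistent $\bar{\mathbf X}\in\mathcal K_P$ satisfies*

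$$\sum_{(i,j)\in\Omega}|\bar X_{i,j}-X_{i,j}|\lesssim n\ell .$$

*Proof:* Among the rows of $\bar{\mathbf X}$, choose a basis of the row space with maximal volume. By Cramer's rule, every row is a combination of these with coefficients of modulus at most one. Padding with zeros gives the factorization.

Round the real and imaginary parts of the factors to multiples of $1/K$. This partitions $\mathcal K_P$ into at most $(4K+1)^{4Pn}$ cells, each of entrywise diameter at most some $\zeta\lesssim1/K$. Choose a representative $\mathbf Y$ of each cell.

For $(i,j)\in\Omega$, take the open interval that starts at $\operatorname{Re}X_{i,j}$, points toward $\operatorname{Re}Y_{i,j}$, and has length $(|\operatorname{Re}(Y_{i,j}-X_{i,j})|-\zeta)^+$. Do the same for the imaginary parts. These intervals lie in $[-1,1]$. If the cell has a consistent member, none of them contains its dither. When their total length is $\sigma$, this has probability at most $e^{-\sigma/2}$.

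A union bound excludes all cells with $\sigma\ge2n+8Pn\log(4K+1)$, except with probability $e^{-n}$. In any other cell, the required sum is at most $\sigma+4\zeta Kn\lesssim n\ell$. ∎

The next lemma uses three published results.

- *Integers without small prime factors* [16, Ch. III.6]. For $2\le z\le\sqrt x$, the number of positive integers up to $x$ with no prime factor at most $z$ lies between two absolute positive multiples of $x/\log z$.
- *Large sieve* [17]. For $f$ on $[0,N)$ and $\hat f(\omega)=\sum_yf(y)e^{\mathrm j2\pi\omega y}$, the sum of $|\hat f(a/b)|^2$ over reduced fractions in $[0,1)$ with $b\le Q$ is at most $(N+Q^2)\|f\|_2^2$.
- *Matrix Chernoff bound* [18]. Let $\mathbf Z_k$ be independent positive semidefinite matrices of dimension at most $n$, with $\|\mathbf Z_k\|\le1$ and $\|\sum_k\mathbb E\mathbf Z_k\|\le\nu$. Then $\Pr(\|\sum_k\mathbf Z_k\|\ge t)\le n(e\nu/t)^t$ for $t>0$.

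**Lemma 3.** *Let $N$ and $H$ be integers with $n/2\le N\le n$ and $(1-\frac1{2\ell})D\le H\le D$. There are random integers $0<d_1\le\dots\le d_H\le N/4$ such that, with probability at least $1-e^{-D}-n^{-1/2}$, they are distinct and every $f:[0,N)\to\mathbb R$ satisfies*

$$\frac1N\sum_{y,y'}|f(y)-f(y')|\ \lesssim\ \frac{B\ell^2}{H}\sum_{k=1}^H\ \sum_{0\le y<N-d_k}|f(y+d_k)-f(y)|. \tag{6}$$

*Proof:* Put $J=\lceil C_1\ell B\rceil$, with an absolute constant $C_1$ chosen below. For large $M_0$ we have $J\le K^2\le n^{1/5}$. Let $\mathcal D$ be the set of integers in $(N/J,\,C_0N/J]$ with no prime factor at most $J$. Since $J\le\sqrt{N/J}$, a sufficiently large absolute $C_0$ ensures

$$|\mathcal D|\gtrsim\frac{N}{J\log J}.$$

Also $C_0N/J\le N/4$ for large $M_0$. Draw $H$ independent uniform elements of $\mathcal D$ and sort them. The probability of a tie is at most $H^2/|\mathcal D|\le n^{-1/2}$.

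For $d\in\mathcal D$, let $\Pi_d$ be the orthogonal projection that averages a function over each residue class modulo $d$ in $[0,N)$. Each class has between $N/(2d)$ and $J$ elements. The projection preserves the space of functions with mean zero. For such a function, Parseval's identity gives

$$\|\Pi_df\|_2^2\le\frac{2d}N\sum_{c\bmod d}\Big|\sum_{y\equiv c}f(y)\Big|^2=\frac2N\sum_{a=1}^{d-1}|\hat f(a/d)|^2 .$$

In lowest terms, each of these fractions has a denominator $b>1$ dividing $d$, so $b>J$. A given $b$ divides at most $C_0N/(Jb)$ members of $\mathcal D$. Averaging over $d$ and applying the large sieve on dyadic ranges of $b$, we obtain

$$\mathbb E\|\Pi_df\|_2^2\lesssim\frac{\log J}N\sum_{J<b\le C_0N/J}\frac1b\sum_{\substack{0<a<b\\ \gcd(a,b)=1}}|\hat f(a/b)|^2\lesssim\frac{\log J}J\,\|f\|_2^2 .$$

The constants here are absolute and $\log J\le2\ell$. We can thus choose $C_1$ so that $\|\mathbb E\Pi_d\|\le e^{-5}/(2B)$ on the functions with mean zero.

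Apply the matrix Chernoff bound on this space with $t=(1-\frac1{2\ell})H$. Then $t\ge H/2$ and $t\ge(1-1/\ell)D\ge D/2$. Using $B^D=n$ and $B\le e^\ell$,

$$\Pr\Big(\Big\|\sum_k\Pi_{d_k}\Big\|\ge t\Big)\le n\,B^{-t}e^{-4t}\le e^{D-4t}\le e^{-D}.$$

Outside this event, every $f$ with mean $\bar f$ satisfies

$$\|f-\bar f\|_2^2\le\frac{2\ell}H\sum_k\|f-\Pi_{d_k}f\|_2^2. \tag{7}$$

Suppose now that $f$ is an indicator function. The left side of (7) equals $\frac1{2N}\sum_{y,y'}|f(y)-f(y')|$. A residue class contributes nothing to $\|f-\Pi_df\|_2^2$ if $f$ is constant on it. Otherwise it contributes at most $J/4$ and contains a pair $y,y+d$ on which $f$ differs. This proves (6) for indicators, with coefficient $\ell J/H\lesssim B\ell^2/H$. Integrating over the level sets of a real function proves the general case. ∎

*Construction of the array.* Set

$$G=\min\Big\{M_t,\frac D{4\ell}\Big\},\qquad L=\lfloor\sqrt G/3\rfloor,\qquad H=D+1-18L^2,$$

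$$W=\lceil n/4\rceil,\qquad w=\lceil n/K\rceil,\qquad N=n-W+1 .$$

Since $D\ge M_r\ge M_t$ and $\ell\le2\log M_r$, we have $G\ge M_t/(8\log M_t)$ and $G\ge M_t/(4\ell)$. For large $M_0$, the hypotheses of Lemma 3 hold and

$$L\ge M_t^{1/3},\qquad HL^2\gtrsim K/\ell. \tag{8}$$

Take $d_1,\dots,d_H$ from Lemma 3, and define the offsets

$$q_0=0,\qquad q_k=q_{k-1}+(-1)^{k-1}d_k .$$

Because the $d_k$ are sorted, the odd offsets are positive, the even ones are nonpositive, and $|q_k|\le N/4$. The offsets are distinct when the $d_k$ are.

Independently, form $S$ from $3L$ independent points. Of these, $L$ are uniform in $[0,w)$, $L$ are uniform in $[W-w,W)$, and $L$ are uniform in $[0,W)$. Split the $H+1$ offsets into lists $Q_t$ and $Q_r$ of sizes $M_t-9L^2$ and $M_r-9L^2$, and put

$$\mathcal T=(S+S)\cup Q_t,\qquad \mathcal R=N-1+\big((S+S)\cup Q_r\big).$$

Pad these sets to sizes $M_t$ and $M_r$, keeping $\mathcal T$ and $\mathcal R-(N-1)$ inside $[-N/4,n/2]$. Then $\mathcal T+\mathcal R\subset[0,2n-2]$, and

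$$N-1+q_k+S+S\subset\mathcal T+\mathcal R\qquad(0\le k\le H). \tag{9}$$

We need two further properties of $S$.

First, when the offsets are distinct, each coincidence between two sums $q_k+s+s'$, other than one obtained by swapping $s$ and $s'$, has probability at most $1/w$. There are at most $2K$ such sums. Hence, except with probability $4K^3/n\le4n^{-7/10}$, the points of $S$ are distinct and every integer has at most two representations as $q_k+s+s'$.

Second, let $\mathbf A=[e^{\mathrm j2\pi\omega_as}]_{s\in S,\,a\le P}$. By (1), the Gram matrix of the last $L$ rows, divided by $L$, has expectation at least $\frac12\mathbf I$. Its expected squared Frobenius deviation is at most $P^2/L$. Therefore

$$\mathbf A^{\mathrm H}\mathbf A\succeq\tfrac L4\,\mathbf I \tag{10}$$

except with probability $16P^2/L$.

By (8), these two properties and the conclusions of Lemmas 2 and 3 hold together with probability at least $1-CM_t^{-1/3}$. We work on this event and fix a consistent $\bar{\mathbf X}=\bar{\mathbf U}\bar{\mathbf V}^\top\in\mathcal K_P$, factored as in Lemma 2.

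*Observed blocks.* Write $\langle\mathbf Z\rangle$ for the mean modulus of the entries of a matrix $\mathbf Z$. For $y,z\in[0,N)$, let $\mathbf E_{y,z}$ be the submatrix of $\bar{\mathbf X}-\mathbf X$ with rows $y+S$ and columns $N-1-z+S$. Put $\varepsilon_{y,z}=\langle\mathbf E_{y,z}\rangle$.

Call $(y,z)$ a *link* if $y-z$ is an offset. By (9), the block of a link is fully observed. By the first property of $S$, each entry belongs to at most two such blocks. Lemma 2 and (8) give

$$\eta:=\frac1{NH}\sum_{\text{links}}\varepsilon_{y,z}\lesssim\frac{\ell}{HL^2}\lesssim\frac{\ell^2}K. \tag{11}$$

*Local changes of basis.* Factor $\mathbf X=\mathbf U\mathbf V^\top$, with $U_{i,a}=c_ae^{\mathrm j2\pi\omega_ai}$ and $V_{j,a}=e^{\mathrm j2\pi\omega_aj}$. Let $\mathbf U_y,\bar{\mathbf U}_y$ consist of the rows $y+S$ of the left factors. Let $\mathbf V_z,\bar{\mathbf V}_z$ consist of the rows $N-1-z+S$ of the right factors.

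Each of $\mathbf U_y$ and $\mathbf V_z$ is $\mathbf A$ times a diagonal matrix with bounded inverse. By (10), they have left inverses $\mathbf U_y^\dagger$ and $\mathbf V_z^\dagger$ with entries of modulus $\lesssim1/L$. Thus the $P\times P$ matrices

$$\mathbf G_y=\mathbf U_y^\dagger\bar{\mathbf U}_y,\qquad \mathbf F_z=(\mathbf V_z^\dagger\bar{\mathbf V}_z)^\top$$

have bounded norms. Multiply $\mathbf E_{y,z}$ by $\mathbf U_y^\dagger$ on the left, by $(\mathbf V_z^\dagger)^\top$ on the right, or by both. For all $y,z$ this gives

$$\langle\mathbf G_y\bar{\mathbf V}_z^\top-\mathbf V_z^\top\rangle+\langle\bar{\mathbf U}_y\mathbf F_z-\mathbf U_y\rangle+\|\mathbf G_y\mathbf F_z-\mathbf I\|\lesssim\varepsilon_{y,z}. \tag{12}$$

We claim that, for all $y,y',z$,

$$\|\mathbf F_z\mathbf G_y-\mathbf I\|\lesssim\varepsilon_{y,z},\qquad \|\mathbf G_y-\mathbf G_{y'}\|\lesssim\varepsilon_{y,z}+\varepsilon_{y',z}. \tag{13}$$

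If $\|\mathbf G_y\mathbf F_z-\mathbf I\|>\frac12$, then $\varepsilon_{y,z}\gtrsim1$, and both claims follow from boundedness. Otherwise the square matrix $\mathbf F_z$ has the bounded inverse $(\mathbf G_y\mathbf F_z)^{-1}\mathbf G_y$. This is where the exact rank is used. The claims then follow from (12) and the identities

$$\mathbf F_z\mathbf G_y-\mathbf I=\mathbf F_z(\mathbf G_y\mathbf F_z-\mathbf I)\mathbf F_z^{-1},\qquad \mathbf G_y-\mathbf G_{y'}=(\mathbf G_y\mathbf F_z-\mathbf G_{y'}\mathbf F_z)\mathbf F_z^{-1}.$$

*Agreement across the aperture.* Let $y$ and $y+d_k$ lie in $[0,N)$. Write $\{q_{k-1},q_k\}=\{q^-,q^+\}$, where $q^-\le0\le q^+$ and $q^+-q^-=d_k$. The point $z=y-q^-$ lies between $y$ and $y+d_k$, and both $(y,z)$ and $(y+d_k,z)$ are links. As $y$ and $k$ vary, each link is used at most twice.

Apply (6) to the real and imaginary parts of the entries of $\mathbf G_y$. By (11) and (13),

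$$\frac1{N^2}\sum_{y,y'}\|\mathbf G_y-\mathbf G_{y'}\|\lesssim B\ell^2\eta. \tag{14}$$

*Unobserved blocks.* For any $y,z,y',z'$, we have

$$\bar{\mathbf U}_y-\mathbf U_y\mathbf G_y=\bar{\mathbf U}_y(\mathbf I-\mathbf F_{z'}\mathbf G_y)+(\bar{\mathbf U}_y\mathbf F_{z'}-\mathbf U_y)\mathbf G_y,$$

$$\mathbf E_{y,z}=(\bar{\mathbf U}_y-\mathbf U_y\mathbf G_y)\bar{\mathbf V}_z^\top+\mathbf U_y(\mathbf G_y-\mathbf G_{y'})\bar{\mathbf V}_z^\top+\mathbf U_y(\mathbf G_{y'}\bar{\mathbf V}_z^\top-\mathbf V_z^\top).$$

All factors have bounded entries, so (12) and (13) imply

$$\varepsilon_{y,z}\lesssim\varepsilon_{y,z'}+\|\mathbf G_y-\mathbf G_{y'}\|+\varepsilon_{y',z}. \tag{15}$$

At least $H/2$ offsets are positive, at least $H/2$ are nonpositive, and all have modulus at most $N/4$. Hence every $y$ and every $z$ belongs to between $H/2$ and $H+1$ links.

Choose $y$ and $z$ independently and uniformly. Then choose a uniform link $(y,z')$ at $y$ and a uniform link $(y',z)$ at $z$. Each of these equals any given link with probability at most $2/(NH)$. Moreover, $y'$ is independent of $y$ and takes each value with probability at most $4/N$. Averaging (15) and using (11) and (14), we obtain

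$$\frac1{N^2}\sum_{y,z}\varepsilon_{y,z}\lesssim B\ell^2\eta\lesssim\frac{B\ell^4}K. \tag{16}$$

Every index $i\in[w,n-w)$ belongs to at least $L$ of the sets $y+S$. To see this, use the points of $S$ drawn from $[0,w)$ if $i\le n/2$, and those drawn from $[W-w,W)$ otherwise. The same holds for columns. Thus all but at most $4wn$ entries belong to at least $L^2$ blocks, each of which has $9L^2$ entries. By (16),

$$\|\bar{\mathbf X}-\mathbf X\|_1\le9\sum_{y,z}\varepsilon_{y,z}+12wn\lesssim n^2\,\frac{B\ell^4}K .$$

This proves the first assertion.

For $P=1$ and $M_t=1$, take $S=\mathcal T=\{0\}$, $N=n$, $H=D$ and $\mathcal R=n-1+\{q_0,\dots,q_H\}$. The blocks are now the individual entries, and $\mathbf U_y,\mathbf V_z$ are scalars with bounded inverses. Lemma 2 gives $\eta\lesssim\ell/K$, and (12)–(16) hold unchanged. The left side of (16) is then the mean absolute error itself. The failure probability is at most $e^{-n}+e^{-D}+n^{-1/2}\le C/M_r$, which completes the proof. ∎
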